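\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\Large\bf Exact Sampling of Cumulative Discounted Cost\\ from a Finite Piece of an Unknown Diffusion
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stopping a sample path at a random horizon gives an unbiased estimator of an expected infinite-horizon discounted cost, whatever the law of the underlying process. We ask whether it can give the whole distribution of that cost. For elliptic diffusions with unknown drift and volatility, and a bounded cost rate with nonzero gradient at the starting point, this is possible if and only if the dimension is at most three. In dimensions one to three, a single estimator reads one path up to a finite random horizon and returns a number with exactly the law of the infinite-horizon cost. The tail of the horizon decays exponentially at the discount rate, and this exponent is optimal. The construction exchanges pieces of the path between its self-intersections. In dimension four and above, no such estimator exists. For exponential L\'evy processes, whose costs are unbounded, a known margin in the discounting makes exact sampling possible, and a known bound on the upward jumps makes the mean horizon finite. Neither condition can be dropped.
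\end{abstract}

\section{Introduction}

\emph{Motivation and Problem Formulation.}
Let $X$ be a stochastic process in $\R^d$, let $f$ be a cost rate, and let $c>0$ be a discount rate. The cumulative discounted cost
\[
Y:=\int_0^\infty e^{-ct}f(X_t)\,dt
\]
depends on the entire path, but a simulation run has to stop. Cui, Fu, Peng and Zhu \cite{CFPZ} stop at an independent random horizon, reweight the observed costs, and determine the best distribution of the horizon. Their estimator is unbiased for $\E[Y]$, and its unbiasedness requires no knowledge of the model. However, only its mean is right. Its variance exceeds that of $Y$, and it cannot be substituted for $Y$ in a quantile, a ruin probability or an expected utility. This raises the question of how much randomized truncation can recover:
\begin{quote}
\textit{Can a finite piece of one path, from an unknown model, be turned into a random variable with exactly the law of $Y$?}
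\end{quote}

Let $U$ be a sequence of independent uniform variables, independent of $X$, and put $\mathcal F_t:=\sigma(U,X_s:s\le t)$. An \emph{estimator} is a pair $(N,\widehat Y)$ of Borel functions of $(X,U)$ such that the horizon $N$ is an $(\mathcal F_t)$-stopping time and $\widehat Y$ is $\mathcal F_N$-measurable. It may depend on $f$ and $c$, but not on the law of $X$. We call it \emph{exact} for a class $\mathcal C$ of laws if, under every $P\in\mathcal C$,
\[
N<\infty\ \text{a.s.}\qquad\text{and}\qquad \widehat Y\overset{d}{=}Y.
\]
Then $\varphi(\widehat Y)$ is unbiased for $\E[\varphi(Y)]$ for every bounded Borel $\varphi$, with no added variance. As in \cite{CFPZ}, the path is observed in continuous time and work is measured by $N$. Computations performed on the observed path are not charged.

\emph{Related Literature.}
Unbiased estimation by randomization is developed in \cite{FG,McL,RG}, and \cite{CFPZ} optimizes it for cumulative costs. Glynn \cite{Glynn} contrasts it with the more demanding task of exact simulation. Exact samplers are known for several discrete-time perpetuities \cite{Dev,FH,BS}, and for diffusions over a finite horizon \cite{BR,BZ,BJL}. These algorithms use the densities or the coefficients of the model.

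The closest results for unknown models concern steady states. Asmussen, Glynn and Thorisson \cite{AGT} showed that the stationary law of an unknown irreducible chain on a given finite set can be sampled exactly from an observed path, and that this fails on countable state spaces; see also \cite{LW,PW}. Bernoulli factories \cite{KO,Huber} solve the corresponding problem for an unknown coin. We know of no earlier result of this kind for discounted costs or for a nonparametric class of diffusions.

Several of our tools are classical. Exchanging two pieces of a path with common endpoints is the block switch that Diaconis and Freedman \cite{DF} used for discrete chains. We select the pieces with an intersection local time, as studied in \cite{GHR}. Sampling through increasing minorants of a density is a standard coupling construction \cite{Thor}.

\emph{Contribution.}
The paper has three results.
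\begin{enumerate}
\item For $d\le3$, one estimator is exact for all smooth elliptic diffusions (Theorem \ref{thm:low}). Its horizon satisfies $P(N>t)=O(e^{-ct})$, and the exponent cannot be improved (Proposition \ref{prop:rate}).
\item For $d\ge4$, no estimator is exact for this class, even if the mean horizon may be infinite (Theorem \ref{thm:high}).
\item For exponential L\'evy processes with an unknown triplet, the main example of \cite{CFPZ}, we give conditions for exact sampling and for a finite mean horizon, and show that neither can be dropped (Theorem \ref{thm:levy}).
\end{enumerate}

\emph{Organization.}
Section \ref{s2} constructs the estimator. Section \ref{s3} contains the lower bounds, and Section \ref{s4} treats exponential L\'evy processes. Section \ref{s5} concludes. Two longer proofs are in the Appendix.

\section{Exact Randomized Estimator}\label{s2}

Fix $x_0\in\R^d$. Let $\mathcal D_d$ be the class of laws of the diffusions
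\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\]
where $b$ and $\sigma$ are $C^\infty$ on some open set $O$ in which $X$ stays for all time, and $\sigma$ is an invertible $d\times d$ matrix on $O$. The estimator is told nothing about $b$, $\sigma$ or $O$. The class contains geometric Brownian motion and, under the Feller condition, the Cox--Ingersoll--Ross process.

A diffusion is \emph{regular} if $O=\R^d$ and $b,\sigma,\sigma^{-1}$ are bounded together with all their derivatives. For a compact $\mathcal K\subset O$, we can cut off $b$ and interpolate $\sigma\sigma^\top$ with the identity outside a neighborhood of $\mathcal K$. This gives a regular diffusion whose law agrees with the original one on paths that stay in $\mathcal K$. We refer to this as localization.

\begin{assumption}\label{as}
The function $f$ is bounded and Borel. It is continuously differentiable near $x_0$, and $\nabla f(x_0)\ne0$.
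\end{assumption}

We write $Y_t:=\int_0^te^{-cs}f(X_s)\,ds$ and $\osc f:=\sup f-\inf f$. The letter $C$ denotes finite constants, which may depend on the diffusion and may change from line to line.

\subsection{Truncation with Law-Preserving Noise}

A finite piece of the path determines $Y$ only approximately. This is enough if we can find a smooth noise whose addition leaves the law of $Y$ unchanged.

\begin{lemma}\label{lem:noise}
Suppose that a fixed Borel rule computes a $C^1$ probability density $\rho$ from $(X_t)_{t\le1}$ and some auxiliary uniforms. Let $\Xi$ have conditional density $\rho$ given $X$ and these uniforms. If, under every $P\in\mathcal C$,
\[
Y+\Xi\overset d=Y\qquad\text{and}\qquad \E\|\rho'\|_1<\infty,
\]
then there is an estimator that is exact for $\mathcal C$ and satisfies
\[
P(N>n)\le c^{-1}(\osc f)\,e^{-cn}\,\E\|\rho'\|_1,\qquad n=1,2,\dots
\]
\end{lemma}

\begin{proof}
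The intervals $J_n:=Y_n+c^{-1}e^{-cn}[\inf f,\sup f]$ are nested and contain $Y$. Put $\rho_0:=0$ and
\[
\rho_n(y):=\min_{v\in J_n}\rho(y-v),\qquad n\ge1.
\]
The function $\rho_n$ is known at time $n$ and increases with $n$. Moreover,
\[
0\le\rho(y-Y)-\rho_n(y)\le\int_{J_n}|\rho'(y-v)|\,dv,
\qquad\text{so}\qquad
1-\int\rho_n\le|J_n|\,\|\rho'\|_1.
\]
Draw a new uniform $U_0$ and let $N$ be the first $n$ with $\int\rho_n\ge U_0$. Then draw $\widehat Y$ from the density proportional to $\rho_N-\rho_{N-1}$. The bound on $P(N>n)$ follows from the last display. Given $X$ and $\rho$, the density of $\widehat Y$ is $\sum_n(\rho_n-\rho_{n-1})=\rho(\cdot-Y)$, which is the conditional density of $Y+\Xi$.
\end{proof}

Such a noise must depend on the path. We obtain it by rearranging the path in a way that preserves the law of every diffusion at once.

\subsection{Exchanging Pieces of a Path}

Let $x:[0,5]\to\R^d$ be continuous with $x(0)=0$. Four times $q=(q_1,q_2,q_3,q_4)$, in increasing order, cut $x$ into five pieces. Let $S_qx$ be the path that runs through the increments of these pieces in the order $1,4,3,2,5$. Its cut times are
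\[
q^*:=(q_1,\ q_1+q_4-q_3,\ q_1+q_4-q_2,\ q_4).
\]
The map $q\mapsto q^*$ is a linear involution that fixes $(1,2,3,4)$. It preserves Lebesgue measure on the compact set
\[
\mathcal Q:=\{q:\ |q_i-i|\le\tfrac14\text{ and }|q_i^*-i|\le\tfrac14\text{ for }i=1,\dots,4\},
\]
which has nonempty interior. The map $\iota(x,q):=(S_qx,q^*)$ is a continuous involution. Define
\[
G_q(x):=\big(x(q_3)-x(q_1),\ x(q_4)-x(q_2)\big)\in\R^{2d}.
\]
If $G_q(x)=0$, the path passes through two points in the order $u,v,u,v$, and $S_q$ exchanges its two trips from $u$ to $v$. In that case $S_qx$ has the same endpoints, range and occupation measure as $x$.

Let $k_\varepsilon$ be a continuous probability density on $\R^{2d}$ supported in the ball of radius $\varepsilon$, and put $\ell^\varepsilon_x(dq):=k_\varepsilon(G_q(x))\,dq$ on $\mathcal Q$. Let $\ell_x$ be the weak limit of $\ell_x^\varepsilon$ along $\varepsilon=2^{-n}$ if it exists, and let $\ell_x:=0$ otherwise. This is a Borel function of the path alone, and $\ell_x$ is carried by $\{q:G_q(x)=0\}$. We write $|\ell_x|$ for its total mass.

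The \emph{exchange} of $x$ is the following random path $x^*$. Choose $q$ from the sub-probability measure
\begin{equation}\label{eq:move}
\frac{\ell_x(dq)}{|\ell_x|+|\ell_{S_qx}|}
\end{equation}
and put $x^*:=S_qx$. With the remaining probability, and always when $\ell_x=0$, put $x^*:=x$.

For the rest of this subsection, fix a regular diffusion. For $0<h\le1$ and $y\in\R^d$, let $P^{h,y}$ be the law of
\[
x(s)=h^{-1/2}(X_{hs}-y),\qquad 0\le s\le5,
\]
when $X_0=y$. Let $P^0$ be the law of $\sigma(x_0)W$ on $[0,5]$. The transition densities of these processes are continuous, are $C^1$ in both space variables, and satisfy
\begin{equation}\label{eq:heat}
p_t(u,v)+\sqrt t\,|\nabla_up_t(u,v)|+\sqrt t\,|\nabla_vp_t(u,v)|
\le Ct^{-d/2}e^{-|u-v|^2/(Ct)},\qquad 0<t\le5.
\end{equation}
This is the classical estimate for fundamental solutions \cite[Chapter 9]{Fried}. It is invariant under the rescaling, so one constant serves for all $h$ and $y$.

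\begin{lemma}\label{lem:ilt}
Let $d\le3$. Under $P^{h,y}$ and under $P^0$, the limit defining $\ell_x$ exists a.s. For continuous $\varphi$ on $\mathcal Q$ and $\varepsilon=2^{-n}$,
\[
\E|\ell_x|^2\le C,\qquad
\E\big[(\ell_x^\varepsilon(\varphi)-\ell_x(\varphi))^2\big]\le C\|\varphi\|_\infty^2\,\varepsilon^{1/2},
\]
where $C$ does not depend on $h$ or $y$.
\end{lemma}

The proof is a second moment computation and is given in the Appendix. It is the only step of the construction that restricts the dimension.

\begin{lemma}\label{lem:exch}
Let $d\le3$, and let $P$ be $P^{h,y}$ or $P^0$. The measure $M(dx,dq):=P(dx)\,\ell_x(dq)$ is invariant under $\iota$. If $x$ has law $P$, then $(x,x^*)\overset d=(x^*,x)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ilt}, $\int F\,dM=\lim_\varepsilon\E\int F(x,q)\,\ell^\varepsilon_x(dq)$ for bounded continuous $F$. Let $F$ depend only on $q$ and on the values of $x$ at finitely many times, each at a fixed relative position within one of the five pieces. Such functions determine $M$.

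Write the expectation as an integral of a product of transition densities. Then let $\varepsilon\to0$, using \eqref{eq:heat} for domination. It follows that under $M$ the times $q$, the points $u=x(q_1)$ and $v=x(q_2)$, and the five pieces have the joint measure
\begin{equation}\label{eq:palm}
1_{\mathcal Q}(q)\,dq\,du\,dv\;
P^{q_1}_{0,u}\otimes P^{q_2-q_1}_{u,v}\otimes P^{q_3-q_2}_{v,u}\otimes P^{q_4-q_3}_{u,v}\otimes P^{5-q_4}_v.
\end{equation}
Here $P^t_{u,v}$ is the bridge measure of duration $t$ and total mass $p_t(u,v)$, and $P_v^t$ is the law of a free path of duration $t$ from $v$. The map $\iota$ interchanges the second and fourth factors together with their durations, and it preserves $1_{\mathcal Q}\,dq$. Hence it preserves $M$.

The denominator in \eqref{eq:move} is also invariant under $\iota$. So the law of $(x,x^*)$ is symmetric on the event that some $q$ is chosen. Off this event, $x^*=x$.
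\end{proof}

\subsection{Construction of the Noise}

Divide $(0,1]$ into the blocks $I_k:=[1/(k+1),1/k]$, $k\ge1$. Let $t_k:=1/(k+1)$ and $h_k:=|I_k|/5$. In each block, rescale the observed path to
\[
x_k(s):=h_k^{-1/2}(X_{t_k+h_ks}-X_{t_k}),\qquad0\le s\le5.
\]
Form the exchanges $x_k^*$ with independent auxiliary uniforms, and undo the scaling to get a path $X^*$ on each $I_k$. The change in cost on block $k$ is
\[
\Delta_k:=\int_{I_k}e^{-ct}\big(f(X_t^*)-f(X_t)\big)\,dt,
\qquad\text{and}\qquad \sum_k|\Delta_k|\le\osc f.
\]
Without discounting, every $\Delta_k$ would vanish. With discounting, the order of the two trips matters.

\begin{lemma}\label{lem:size}
Let $d\le3$, let $P\in\mathcal D_d$, and let Assumption \ref{as} hold. There are $K,k_0<\infty$ and $\delta,r>0$ such that for $k\ge k_0$, on the event $|X_{t_k}-x_0|\le r$,
\[
P\big(K^{-1}k^{-5}\le|\Delta_k|\le Kk^{-5}\ \big|\ \text{the path and the exchanges up to time }t_k\big)\ge\delta.
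\]
\end{lemma}

\begin{proof}
Suppose first that the diffusion is regular. Let $M^{h,y}$ and $M^0$ be the measures of Lemma \ref{lem:exch}. As $(h,y)\to(0,x_0)$, the laws $P^{h,y}$ converge weakly to $P^0$. For fixed $\varepsilon$, the map $x\mapsto\ell^\varepsilon_x(\varphi)$ is bounded and continuous, and the approximation in Lemma \ref{lem:ilt} is uniform in $(h,y)$. Therefore $\int F(x)\varphi(q)\,dM^{h,y}$ converges to $\int F(x)\varphi(q)\,dM^0$ for all bounded continuous $F$ and $\varphi$. Thus $M^{h,y}\to M^0$ weakly.

Consider the continuous function
\[
\Lambda(x,q):=\nabla f(x_0)\cdot\int_0^5s\,\big(S_qx(s)-x(s)\big)\,ds.
\]
If $G_q(x)=0$, the integral is the sum, over the pieces, of the time shift of the piece multiplied by the integral of $x$ over it. The second piece is shifted by $q_4-q_2>0$. By \eqref{eq:palm}, the measure $M^0$ is nonzero, and given $(q,u,v)$ the second piece is a Brownian bridge independent of the others. So $\Lambda$ is conditionally Gaussian with positive variance. Hence there are $K_0,m>0$ such that the open set
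\[
\mathcal U:=\{(x,q):\ \|x\|_\infty<K_0,\ |\Lambda(x,q)|>1/K_0\}
\]
has $M^{h,y}(\mathcal U)\ge m$ for all $(h,y)$ near $(0,x_0)$.

By the Cauchy--Schwarz inequality and Lemmas \ref{lem:ilt} and \ref{lem:exch}, the probability that a $q$ with $(x,q)\in\mathcal U$ is chosen is
\[
\int_{\mathcal U}\frac{dM^{h,y}}{|\ell_x|+|\ell_{S_qx}|}
\ge\frac{m^2}{\int(|\ell_x|+|\ell_{S_qx}|)\,dM^{h,y}}
=\frac{m^2}{2\E|\ell_x|^2}\ge\delta>0.
\]
On this event, take $h=h_k$, $y=X_{t_k}$ and $x=x_k$. Since $x$ and $x^*$ have the same occupation measure, we may subtract a constant from the discount factor:
\begin{align*}
\Delta_k&=he^{-ct_k}\int_0^5(e^{-chs}-1)\Big(f\big(y+\sqrt h\,x^*(s)\big)-f\big(y+\sqrt h\,x(s)\big)\Big)ds\\
&=-c\,h^{5/2}\big(\Lambda(x,q)+o(1)\big).
\end{align*}
The error tends to zero as $k\to\infty$ and $y\to x_0$, uniformly on this event. Since $h_k\asymp k^{-2}$, the claim follows.

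For large $k$ and small $r$, the event just used keeps the path in a fixed small ball around $x_0$. The general case therefore follows by localization.
\end{proof}

\begin{theorem}\label{thm:low}
Let $d\le3$ and let Assumption \ref{as} hold. There is an estimator that is exact for $\mathcal D_d$. For every $P\in\mathcal D_d$ there is $C_P<\infty$ such that its horizon satisfies
\[
P(N>t)\le C_P\,e^{-ct},\qquad t\ge0.
\]
\end{theorem}

\begin{proof}
Let $\beta_1,\beta_2,\dots$ be fair $\{0,1\}$-valued coins, independent of each other and of everything else. We apply Lemma \ref{lem:noise} to
\[
\Xi:=\sum_{k\ge1}\beta_k\Delta_k.
\]

We first check that the law of $Y$ is preserved. An exchange does not alter the range of a block. By localization, the symmetry in Lemma \ref{lem:exch} therefore holds under $P\in\mathcal D_d$ on the event that the block stays in a given compact subset of $O$. Exhausting $O$ removes this restriction. Thus, given its starting point, an exchanged block has the same law as the original block, and it also has the same endpoint. By the Markov property, exchanging any fixed finite set of blocks preserves the law of $X$. Hence $Y+\sum_{k\le n}\beta_k\Delta_k\overset d=Y$ for all $n$. Letting $n\to\infty$ gives $Y+\Xi\overset d=Y$.

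We next check smoothness. Given the path and the exchanges, $\Xi$ has characteristic function
\[
\chi(\omega)=\prod_k\frac{1+e^{i\omega\Delta_k}}2,\qquad|\chi(\omega)|=\prod_k|\cos(\omega\Delta_k/2)|.
\]
For large $|\omega|$, put $n:=\lceil(K|\omega|)^{1/5}\rceil$. If $n\le k<2n$ and the event in Lemma \ref{lem:size} occurs, then
\[
4^{-5}K^{-2}\le|\omega\Delta_k|\le1.
\]
So the conditional mean of $1\{|X_{t_k}-x_0|\le r\}\,|\cos(\omega\Delta_k/2)|$, given the past at time $t_k$, is at most a constant $\vartheta<1$. Conditioning on these $n$ blocks in time order gives
\[
\E|\chi(\omega)|\le\vartheta^n+P\Big(\sup_{t\le1/n}|X_t-x_0|>r\Big)\le C\exp(-|\omega|^{1/5}/C).
\]
Here the exit probability is at most $Ce^{-n/C}$, by the exponential martingale inequality.

It follows that $\E\int(1+|\omega|)|\chi(\omega)|\,d\omega<\infty$. Fourier inversion a.s.\ gives a $C^1$ conditional density $\rho$ with $\E\|\rho'\|_\infty<\infty$. On the exceptional null set we put $N:=\infty$. Since $\rho$ vanishes outside $[-\osc f,\osc f]$, we also have $\E\|\rho'\|_1<\infty$. Finally, $\rho$ is a Borel function of $(\Delta_k)$, and this sequence was computed from $(X_t)_{t\le1}$ without reference to $P$. Lemma \ref{lem:noise} now applies.
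\end{proof}

\begin{remark}
Continuous time is essential. Suppose that the costs in discrete time are i.i.d.\ Bernoulli$(p)$, with $0<p<1$, and that the discount factor is $1/3$. The total cost determines the whole sequence, so its laws for different $p$ are mutually singular. The output laws of an estimator with a finite horizon are mutually equivalent. Hence no estimator is exact, even for two values of $p$.
\end{remark}

\section{Exactness Vs.\ Unbiasedness}\label{s3}

The optimal horizon for unbiased estimation found in \cite{CFPZ} has a tail proportional to $\sqrt{\Gamma(t)}$, where
\[
\Gamma(t)=\int_t^\infty e^{-c(s+t)}\E[f(X_s)f(X_t)]\,ds.
\]
If $f$ lies between two positive constants, this tail is of order $e^{-ct}$. In low dimension, Theorem \ref{thm:low} thus recovers the whole law with a horizon tail of the same order. We now show that the exponent is optimal, and that in higher dimension exactness is impossible.

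Throughout this section Assumption \ref{as} holds. After a translation and a rotation, $x_0=0$, and there are $r,\kappa>0$ such that $f$ is $C^1$ with $\partial_1f\ge\kappa$ on $[-5r,5r]^d$. Fix a smooth nondecreasing function $\psi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$.

\begin{proposition}\label{prop:rate}
For each $c'>c$ there is $P\in\mathcal D_d$ such that every estimator exact for $\mathcal D_d$ has $P(N>t)\ge e^{-c't}$ for all large $t$.
\end{proposition}

\begin{proof}
Let $B_t:=t+\varepsilon W_t^1$, and let $P$ be the law of
\[
X_t:=r\,(\tanh B_t,\tanh W_t^2,\dots,\tanh W_t^d).
\]
For $R>0$, put $X_t^R:=X_t+r\psi(B_t-R)e_1$. Both processes are diffeomorphic images of a Brownian motion with drift, so their laws belong to $\mathcal D_d$. Their expected costs differ by at least
\[
\kappa r\int_0^\infty e^{-cs}P(B_s\ge R+1)\,ds\ge\frac{\kappa r}{2c}e^{-c(R+1)}.
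\]
Run the estimator on both paths with the same $U$. By exactness, both outputs lie a.s.\ in one interval of length $(\osc f)/c$. They coincide if $N\le t$ and $\max_{s\le t}B_s\le R$. Taking $R=(1+\eta)t$ gives
\[
P(N>t)\ge C^{-1}e^{-c(1+\eta)t}-e^{-\eta^2t/(2\varepsilon^2)}.
\]
Choose $\eta>0$ with $c(1+\eta)<c'$, and then $\varepsilon>0$ with $\eta^2/(2\varepsilon^2)>c'$.
\end{proof}

For $d\ge4$, a Brownian path has no double points \cite{DEK}, so there is nothing to exchange. To exclude every other method as well, we turn this fact into a completeness property in the statistical sense. Let $\W$ be the law of standard Brownian motion started at $0$.

\begin{lemma}\label{lem:complete}
Let $d\ge4$, and let $D\ni0$ be an open set whose exit time $\tau$ is $\W$-a.s.\ finite. The variables
\[
\exp\Big(-\int_0^\tau V(X_t)\,dt\Big),\qquad V\in C_c^\infty(D),\ V\ge0,
\]
span an $L^1(\W)$-dense subspace of the integrable functions of the path stopped at $\tau$.
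\end{lemma}

\begin{proof}
These variables are bounded, include the constant one, and are closed under products. By the monotone class theorem, their span is dense among the integrable functions of the occupation measure $L:=\int_0^\tau\delta_{X_t}\,dt$. It remains to show that $L$ determines the stopped path.

By \cite{DEK}, the stopped path is a.s.\ injective. Let $x$ and $\tilde x$ be two injective stopped paths from $0$ with the same occupation measure $L$. Both have the support of $L$ as their range. Hence $\tilde x=x\circ\phi$ for an increasing homeomorphism $\phi$ between their time intervals. Then
\[
t=L(\tilde x[0,t])=L(x[0,\phi(t)])=\phi(t),
\]
so $\tilde x=x$. The Borel map from the stopped path to $L$ is therefore injective on a Borel set of full measure. Its inverse is Borel by the Lusin--Souslin theorem.
\end{proof}

\begin{theorem}\label{thm:high}
Let $d\ge4$ and let Assumption \ref{as} hold. No estimator is exact for the class of regular diffusions. In particular, none is exact for $\mathcal D_d$.
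\end{theorem}

\begin{proof}
Suppose that $(N,\widehat Y)$ is exact. We construct diffusions that leave a domain and, with high probability, do not come back. Varying the drift inside the domain forces the estimator to have the right law even conditionally on the path there. Varying the dynamics outside then shows that it cannot have stopped inside.

\emph{Step 1: the domain.}
Choose $T$ with $\W(N\le T)>0$. Write $x=(x_1,x')\in\R\times\R^{d-1}$. For $R>r$, take a smooth $\gamma:\R^{d-1}\to[r,R]$ that equals $r$ for $|x'|\le1/(2R)$ and equals $R$ for $|x'|\ge1/R$. Put
\[
\zeta(x):=x_1-\gamma(x'),\qquad D:=\{\zeta<0\}.
\]
Thus $D$ is a half-space with a thin notch, and its exit time $\tau$ is $\W$-a.s.\ finite. The Brownian path on $[0,T]$ is compact and a.s.\ misses the ray $[r,\infty)\times\{0\}$. So we can fix $R$ large enough that
\begin{equation}\label{eq:early}
\W(N\le T<\tau)>0.
\end{equation}

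Let $z_1:=(3r,0)$ and $z_2:=(4r,0)$, and let $B_i$ be the closed ball of radius $2\eta$ around $z_i$. Choose $2\eta<\min(r/2,1/(2R))$ so small that the compact intervals $f(B_1)$ and $f(B_2)$ are disjoint. Note that $\zeta>r$ on both balls. Let $\chi_i\ge0$ be smooth, supported in $B_i$, and equal to one within distance $\eta$ of $z_i$. Finally, let
\[
\Sigma:=\{(r,x'):|x'|<\eta/2\}\subset\partial D.
\]

\emph{Step 2: the diffusions.}
For $V$ as in Lemma \ref{lem:complete}, let $H(x):=\E_x\exp(-\int_0^\tau V(X_t)\,dt)$, where $X$ is Brownian motion from $x$. Then $\frac12\Delta H=VH$ in $D$ and $H=1$ on $\partial D$. Jensen's inequality and transience give $\inf H>0$. By the interior and boundary Schauder estimates, all derivatives of $H$ are bounded on $\overline D$.

Extend $\nabla\log H$ to a vector field $b_V$ on $\R^d$ that is bounded with all its derivatives and vanishes on $\{\zeta\ge r\}$. For $V=0$ take $b_0:=0$. By Girsanov's theorem, the diffusion with drift $b_V$ and identity volatility, stopped at $\tau$, has density
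\[
Z_V:=H(0)^{-1}\exp\Big(-\int_0^\tau V(X_t)\,dt\Big)
\]
with respect to stopped Brownian motion.

For $\lambda>0$, consider
\begin{equation}\label{eq:wall}
d\bar X_t=\big(b_V(\bar X_t)+\lambda\psi(\zeta(\bar X_t))e_1\big)dt+dW_t.
\end{equation}
For $i=1,2$, let $P^{V,\lambda,i}$ be the law of $\bar X$, started at $0$ and reparametrized by the clock $\int_0^t(1+\lambda^2\chi_i(\bar X_s))\,ds$. This divides the generator by $1+\lambda^2\chi_i$, so the result is a regular diffusion. Neither $\lambda$ nor $i$ affects the path before $\tau$.

\emph{Step 3: behavior after the exit.}
Start \eqref{eq:wall} at $y\in\partial D$ with $V=0$, using the same $W$ for all $\lambda$. With $\xi_t:=\zeta(y+W_t)$, we have
\[
\zeta(\bar X_t)=\xi_t+\lambda\int_0^t\psi(\zeta(\bar X_u))\,du\ge\xi_t.
\]
Almost surely, $\xi$ is positive at arbitrarily small times, and $\xi_t\ge-K(1+t)$ for all $t$ and some random $K$. Fix $s>0$ and let $a:=\int_0^s\psi(\xi_u)\,du>0$. From time $s$ on, as long as $\zeta(\bar X)\ge1$,
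\[
\zeta(\bar X_t)\ge\lambda a+\lambda(t-s)-K(1+t).
\]
For large $\lambda$ the right side exceeds one for all $t\ge s$. Therefore
\begin{equation}\label{eq:escape}
\inf_{t\ge s}\zeta(\bar X_t)\to\infty\quad\text{a.s.\ as }\lambda\to\infty,\text{ for every }s>0.
\end{equation}

This has two consequences. First, for each fixed $V$, we have $\int_0^\infty|b_V(\bar X_t)|^2dt\to0$ along these paths. The terminal value of the Girsanov martingale that adds the drift $b_V$ therefore tends to one in probability. So the laws of \eqref{eq:wall} from $y$, with and without $b_V$, approach each other in total variation on the whole time axis. The time change is the same map for both. By the strong Markov property at $\tau$ and dominated convergence,
\begin{equation}\label{eq:tv}
\big\|P^{V,\lambda,i}-Z_V\cdot P^{0,\lambda,i}\big\|_{TV}\to0\qquad\text{as }\lambda\to\infty.
\end{equation}

Second, let $y\in\Sigma$, and take $s$ so small that $|W|<\eta/8$ on $[0,s]$. By \eqref{eq:escape}, for large $\lambda$ the path crosses the slab $|x_1-z_{i,1}|\le\eta/2$ before time $s$. During the crossing $\chi_i=1$. The crossing lasts at least $\eta/(2\lambda)$, because the drift is at most $\lambda$. So by time $s$ the new clock has advanced by at least $\lambda\eta/2$, of which at most $s$ is spent outside $B_i$. Let $Y'$ be the discounted cost of the time-changed path from $y$. Since $s$ can be arbitrarily small,
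\begin{equation}\label{eq:trap}
\operatorname{dist}\big(cY',f(B_i)\big)\to0\qquad\text{a.s.\ as }\lambda\to\infty.
\end{equation}

\emph{Step 4: the contradiction.}
The domain $D$ is connected, so Brownian motion from any of its points exits through $\Sigma$ with positive probability. By \eqref{eq:early} and the Markov property at $T$, we have $\W(N\le T<\tau,\,X_\tau\in\Sigma)>0$.

For any $a\in\R$ and $w>0$, the compact intervals $a+wf(B_1)/c$ and $a+wf(B_2)/c$ are disjoint. Cover $\R\times(0,\infty)$ by countably many small compact rectangles. We can then find one rectangle $\mathcal R$ and disjoint open intervals $J_1,J_2$ such that $a+wf(B_i)/c\subset J_i$ for all $(a,w)\in\mathcal R$, and
\begin{equation}\label{eq:E}
\W(E,\ N\le T<\tau)>0,\qquad\text{where }E:=\{X_\tau\in\Sigma,\ (Y_\tau,e^{-c\tau})\in\mathcal R\}.
\end{equation}
Since $Y=Y_\tau+e^{-c\tau}Y'$, it follows from \eqref{eq:trap} that $P^{0,\lambda,i}(E,\,Y\notin J_i)\to0$.

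Fix $i$. Let $\Psi_\lambda$ be the conditional mean of $1\{\widehat Y\notin J_i\}-1\{Y\notin J_i\}$ under $P^{0,\lambda,i}$, given the path stopped at $\tau$. Exactness under $P^{V,\lambda,i}$ and \eqref{eq:tv} give $\E_\W[Z_V\Psi_\lambda]\to0$ for every $V$. As $|\Psi_\lambda|\le1$, Lemma \ref{lem:complete} yields $\E_\W[1_E\Psi_\lambda]\to0$. Consequently,
\[
P^{0,\lambda,i}(E,\ \widehat Y\notin J_i)\to0.
\]
The event $E\cap\{N\le T<\tau,\ \widehat Y\notin J_i\}$ depends only on $U$ and the stopped path. Its probability under $P^{0,\lambda,i}$ is therefore its probability under $\W$, which must be zero. This holds for both $i$. Since $J_1$ and $J_2$ are disjoint, it contradicts \eqref{eq:E}.
\end{proof}

\section{Exponential L\'evy Process}\label{s4}

In the main example of \cite{CFPZ}, $\log X$ is a L\'evy process and $f(x)=x^\beta$. The cost is then the perpetuity
\[
Y=\int_0^\infty e^{\xi_t}\,dt,\qquad\xi_t:=\beta\log X_t-ct,
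\]
and we regard the L\'evy process $\xi$ as the observed path. The mean of $Y$ is finite exactly when $\E e^{\xi_1}<1$. The cost rate is now unbounded, so no finite piece of the path gives an upper bound on $Y$ in general.

For $\kappa>0$ and $0\le B\le\infty$, let $\mathcal L(\kappa,B)$ be the class of laws of real L\'evy processes, other than pure drifts, that satisfy $\E e^{\xi_1}\le e^{-\kappa}$ and have no upward jumps larger than $B$. No density is required of the L\'evy measure. Geometric Brownian motion is covered by $B=0$.

\begin{theorem}\label{thm:levy}
Let $\kappa>0$.

(i) There is an estimator exact for $\mathcal L(\kappa,\infty)$. For each $B<\infty$, there is an estimator exact for $\mathcal L(\kappa,B)$ that has $\E[N]<\infty$ under every law in this class.

(ii) Every estimator exact for $\mathcal L(\kappa,\infty)$ has $\E[N]=\infty$ under each law in that class with $\E e^{\xi_1}<e^{-\kappa}$.

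(iii) No estimator is exact for $\bigcup_{\kappa'>0}\mathcal L(\kappa',0)$.
\end{theorem}

\begin{proof}
Part (i) is proved in the Appendix.

For (ii), add to $\xi$ independent jumps of size $K>0$ at rate $\varepsilon$. For fixed $K$ and small $\varepsilon$, the new process is still in $\mathcal L(\kappa,\infty)$, and its cost $Y^\varepsilon$ is at least $Y$. The two outputs agree unless an extra jump occurs by time $N$, which has probability at most $\varepsilon\E[N]$. Choose $y$ with $P(Y\le y)\ge1/2$. For every $t$, exactness gives
\[
\varepsilon\E[N]\ge P(Y^\varepsilon>y)-P(Y>y)\ge(1-e^{-\varepsilon t})\,P\Big(Y\le y,\ e^K\int_t^\infty e^{\xi_s}ds>y\Big).
\]
Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $K\to\infty$. We obtain $\E[N]\ge t/2$ for every $t$.

For (iii), let $-\xi$ be a Poisson process of rate $\lambda\le1$ under $P_\lambda$, and suppose that an estimator is exact for all these laws. There are $t,y,n$ with
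\[
\delta:=P_1(N\le t,\ \widehat Y\le y,\ \xi_t=-n)>0.
\]
On this event the likelihood ratio of $P_\lambda$ to $P_1$ is at least $\lambda^n$, so $P_\lambda(\widehat Y\le y)\ge\delta\lambda^n$. On the other hand, $Y=\lambda^{-1}\sum_{j\ge0}e^{-j}E_j$ with independent standard exponentials $E_j$. Hence
\[
P_\lambda(Y\le y)\le\prod_{j=0}^n(\lambda ye^j)=O(\lambda^{n+1}).
\]
The two bounds are incompatible as $\lambda\to0$.
\end{proof}

\section{Conclusion}\label{s5}

Randomized truncation can recover the full law of a cumulative discounted cost without knowledge of the model. For elliptic diffusions it does so exactly in the dimensions where paths meet themselves, and the horizon then has the optimal exponential rate. For exponential L\'evy processes, a known margin in the discounting suffices.

These results describe what can be done with an observed path. The constant $C_P$ is not explicit and may be large, and we do not claim a smaller work-variance product for estimating the mean. Two questions remain open. Theorem \ref{thm:high} concerns a single path, and we do not know whether an unbounded random number of independent paths restores exactness for $d\ge4$. We also do not know what prior information on the coefficients would allow the estimator of Theorem \ref{thm:low} to be replaced by one that uses finitely many arithmetic operations.

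\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:ilt}}

\begin{proof}
Take $q,q'\in\mathcal Q$ such that all $\delta_i:=|q_i-q_i'|$ are positive. Put
\[
\delta:=\min_i\delta_i,\qquad A(q,q'):=(\delta_1+\delta_3)^{-d/2}(\delta_2+\delta_4)^{-d/2}.
\]

Suppose first that $x$ is a Brownian motion. The two $\R^d$-valued components of $G_q-G_{q'}$ are independent Gaussian vectors, with variances proportional to $\delta_1+\delta_3$ and $\delta_2+\delta_4$. The first component of $G_q$ contains the increment over $[5/4,7/4]$, and the second contains the increment over $[13/4,15/4]$. Each of these two increments enters none of the other three vectors. Hence the joint density of $(G_q,G_{q'})$ is at most $CA(q,q')$.

In general, the density $\pi_{q,q'}(z,z')$ of $(G_q,G_{q'})$ is an integral of a product of eight transition densities, each over a time of at least $\delta$. The variables $z,z'$ enter through substitutions such as $x(q_3)=x(q_1)+z_1$. A derivative in $(z,z')$ gives a sum of terms, in each of which one factor is differentiated. By \eqref{eq:heat} and the Brownian bound,
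\[
\pi_{q,q'}\le CA(q,q'),\qquad|\nabla\pi_{q,q'}|\le C\delta^{-1/2}A(q,q').
\]
For $|z|,|z'|\le\varepsilon$, the geometric mean of the two resulting bounds gives
\[
|\pi_{q,q'}(z,z')-\pi_{q,q'}(0,0)|\le C\varepsilon^{1/2}\delta^{-1/4}A(q,q').
\]
The function $\delta^{-1/4}A$ is integrable on $\mathcal Q^2$, because $\delta^{-1/4}\le\sum_i\delta_i^{-1/4}$ and
\[
\int_0^1\!\!\int_0^1s^{-1/4}(s+t)^{-d/2}\,ds\,dt<\infty\qquad\text{for }d\le3.
\]
Thus, for $\varepsilon_1,\varepsilon_2\le\varepsilon$,
\[
\E\big[\ell_x^{\varepsilon_1}(\varphi)\ell_x^{\varepsilon_2}(\varphi)\big]
=\iint\varphi(q)\varphi(q')\pi_{q,q'}(0,0)\,dq\,dq'+O\big(\|\varphi\|_\infty^2\varepsilon^{1/2}\big).
\]
Expanding the square, we get
\[
\E\big[(\ell_x^{\varepsilon_1}(\varphi)-\ell_x^{\varepsilon_2}(\varphi))^2\big]\le C\|\varphi\|_\infty^2\varepsilon^{1/2}.
\]
Along $\varepsilon=2^{-n}$ the successive differences are summable in $L^2$, so $\ell_x^\varepsilon(\varphi)$ converges both a.s.\ and in $L^2$. Applying this to a countable dense set of functions $\varphi$ that contains the constant one gives a.s.\ weak convergence. The two stated bounds follow. All constants depend only on $d$ and on the constant in \eqref{eq:heat}.
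\end{proof}

\subsection*{Proof of Theorem \ref{thm:levy}(i)}

We use the regeneration coin of \cite{MTY}, the random rounding of \cite{Wil}, and the level-crossing method of \cite{EG,BS}. The change of measure in the last method requires a known law. We replace it by Huber's linear Bernoulli factory \cite{Huber}: given $C>1$ and $\epsilon\in(0,1)$, one algorithm turns independent $p$-coins into a $Cp$-coin whenever $Cp\le1-\epsilon$, using at most $9.5\,C/\epsilon$ flips on average.

\begin{proof}
The increments of $\xi$ over successive unit intervals are independent copies of $(\xi_t)_{t\le1}$. We call them pieces, and $N$ is the number of pieces used.

\emph{Step 1: finding a uniform component.}
Consider one piece, with cost $A:=\int_0^1e^{\xi_t}dt$.

If the piece has jumps, select one of largest absolute size, breaking ties at random. Let $z$ be its size and $T$ its time, and put $\xi':=\xi-z1_{[T,1]}$. By the Mecke formula for the Poisson measure of jumps, $T$ is uniform on $[0,1]$ given $(\xi',z)$. We have $A=F(T)$, where
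\[
F(s):=\int_0^se^{\xi'_t}dt+e^z\int_s^1e^{\xi'_t}dt.
\]
This function is monotone, and $|F'|$ is bounded away from zero and infinity.

Given that the piece has no jumps, it is a Brownian motion with drift, and its variance $\sigma^2$ can be read from its quadratic variation. Suppose that $\sigma>0$. Then $Z:=\xi_{1/2}-\xi_1/2$ is centered Gaussian with variance $\sigma^2/4$, and it is independent of $\xi'_t:=\xi_t-2\min(t,1-t)Z$. We have $A=F(Z)$ for a smooth $F$, determined by $\xi'$, with $F'>0$.

In both cases, let $\mathcal G$ record which case occurred, the path $\xi'$, and $z$ if it is defined. Then $\mathcal G$ determines $\xi_1$. It also determines the conditional density $\pi$ of $A$, by a formula that does not involve the unknown law. This density is bounded below on the interval $J:=F([0,1])$. Declare a success with probability
\[
\min(1,|J|)\,1_J(A)\,\frac{\inf_J\pi}{\pi(A)}.
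\]
A piece with no jumps and $\sigma=0$ is a failure. Given $\mathcal G$ and success, $A$ is uniform on $J$. The probability of success is positive, since $\xi$ is not a pure drift. Given $\mathcal G$, it is at most $|J|$. Hence $\theta:=e^{\xi_1}/|J|$ has finite mean conditionally on success.

Read pieces until the first success, which takes a geometric number of pieces. At that point
\[
Y=s_0+w\,(U_0+\theta Y'),
\]
where $s_0$, $w>0$ and $\theta$ are known, $U_0$ is uniform, and $Y'$ is a copy of $Y$. The variables $U_0$, $Y'$ and $(s_0,w,\theta)$ are independent. Let $U_1$ be a new uniform. For any fixed $v$, the variable $U_1+\lceil v-U_1\rceil$ is uniform on $[v,v+1)$. Therefore
\[
\widehat Y:=s_0+w\,\big(U_1+\lceil\theta Y'-U_1\rceil\big)
\]
has the law of $Y$. It remains to sample the integer $\lceil\theta Y'-U_1\rceil$, given $\theta$ and $U_1$.

\emph{Step 2: deciding whether a level is ever crossed.}
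Let $\eta_t:=\xi_t+\kappa t/2$. A \emph{segment} is a piece stopped at $\varsigma:=\min(1,\inf\{t:\eta_t>1\})$. Concatenating independent segments gives a copy of $\xi$.

The variable $Q:=e^{\xi_\varsigma+\kappa\varsigma}$ has mean at most one, by optional stopping. If $\varsigma=1$, then $e^{\eta_\varsigma/2}=e^{-\kappa/4}\sqrt Q$. If $\varsigma<1$, then $e^{\eta_\varsigma/2}\le\sqrt Q$ and $Q\ge e$. In either case $e^{\eta_\varsigma/2}\le m_0(1+Q)/2$, where
\[
m_0:=\max\big(e^{-\kappa/4},1/\cosh\tfrac12\big)<1.
\]
So $m:=\E e^{\eta_\varsigma/2}\le m_0$.

Choose $a>0$ so that the numbers $\pi_n:=2e^{-a/2}m_0^n$, $n\ge1$, have sum at most one. In a concatenation of independent segments, let $\nu$ be the index of the first segment at whose end $\eta>a$. Markov's inequality gives $P(\nu=n)\le\pi_n/2$, so $P(\nu=\infty)\ge1/2$. On $\{\nu=\infty\}$ we have $\eta\le a+1$ at all times, and the total cost is at most $C_0:=2e^{a+1}/\kappa$.

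We need a subroutine that returns the symbol $\infty$ with probability $P(\nu=\infty)$, and otherwise returns the first $\nu$ segments with their correct law.

If $B=\infty$, choose $n$ with probability $\pi_n$, and return $\infty$ if no $n$ is chosen. Fresh segments provide coins with probability $P(\nu=n)$. Use the Bernoulli factory to flip a coin with probability $P(\nu=n)/\pi_n\le1/2$. On tails, return $\infty$. On heads, draw groups of $n$ segments until one has $\nu=n$, and return it. This terminates a.s.\ and has the required law.

If $B<\infty$, then $e^{\eta_\varsigma/2}\le C_1:=e^{(1+B)/2}$, so one segment provides a coin with probability $m/C_1$. Proceed in rounds. In each round, use the factory to flip an $m$-coin, and return $\infty$ on tails. On heads, append a segment drawn by rejection from the segment law tilted by $e^{\eta_\varsigma/2}/m$. As soon as the accumulated value of $\eta$ at the end of a segment exceeds $a$, return the path with probability $e^{-\eta/2}$, and otherwise return $\infty$.

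The factors $m$ and the exponential weights cancel, so the returned path has the required law. A round uses at most $9.5\,C_1/(1-m_0)+C_1$ pieces on average, and the mean number of rounds is at most $1/(1-m_0)$. This version of the subroutine therefore has finite mean cost.

\emph{Step 3: sampling the integer.}
We build a new path $\tilde\xi$, with running cost $S_t:=\int_0^te^{\tilde\xi_s}ds$. Call a time $t$ \emph{settled} if
\[
\lceil\theta S_t-U_1\rceil=\big\lceil\theta(S_t+C_0e^{\tilde\xi_t})-U_1\big\rceil.
\]
If the current end of the path is not settled, append a fresh piece. If it is settled, call the subroutine. If the subroutine returns a path, append it and continue. If it returns $\infty$, stop and report the common value in the last display.

To analyze this procedure, run it instead on a complete copy $\tilde\xi$ of the L\'evy process, independent of $(\theta,U_1)$, and let each call inspect the actual future of that copy. When $\nu<\infty$, the end of segment $\nu$ is a stopping time. By the strong Markov property, the two versions of the procedure have the same law. In the second version, the total cost $Y':=S_\infty$ lies between $S_t$ and $S_t+C_0e^{\tilde\xi_t}$ at the final time $t$. So the reported integer is $\lceil\theta Y'-U_1\rceil$.

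The number of calls is geometric with mean at most two. The number of fresh pieces is at most $L+1$, where $L\ge0$ is the supremum of the unsettled times. If $L>t$, then $\theta Y'-U_1$ is within $\theta R_t$ of an integer, where
\[
R_t:=Y'-S_t+C_0\sup_{s\ge t}e^{\tilde\xi_s}.
\]
The variable $R_t$ is $e^{\tilde\xi_t}$ times an independent copy of $R_0$. Also $\E\sqrt{R_0}<\infty$, because $\E[Y']\le1/\kappa$ and $P(\sup_se^{\tilde\xi_s}>x)\le1/x$. Since $U_1$ is an independent uniform,
\[
P(L>t)\le\E\min(1,2\theta R_t)\le\E\sqrt{2\theta}\;\E\sqrt{R_t}\le Ce^{-\kappa t/2}.
\]
Hence $\E[L]<\infty$, and the procedure terminates a.s. When $B<\infty$, each call has finite mean cost, and Wald's identity gives $\E[N]<\infty$.
\end{proof}

\end{document}
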